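# Hierarchical selection without heredity for sparse exponential series copulas

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We study copulas whose log-density is, up to main effects, a sparse polynomial of fixed degree and bounded strength.
- In this class, only negative two-way coefficients of even degree in both variables can obstruct a pairwise search.
- If these are absent or already located, or if dependence is weak, interactions of all orders are learned from ranks in nearly quadratic time.

**Abstract.** An exponential series estimator of a $d$-dimensional copula has about $d^k$ candidate interactions of order $k$. For discrete data, a search cost exponential in $k\log d$ is believed to be unavoidable. We show that polynomial series behave differently. We fix bounds on the polynomial degree, on the number of neighbors of each variable and on the interaction strength. A rank-based hierarchical procedure then estimates every coefficient to any fixed accuracy from $O(\log d)$ observations in $O(d^2\log d)$ operations, under any one of three conditions: the two-way Legendre coefficients of even degree in both variables are nonnegative; the pairs violating this are known; or dependence is sufficiently weak. Under the first two conditions, the interactions of order three and higher are otherwise arbitrary. No heredity, faithfulness or minimum signal is assumed. The cost is polynomial in the inverse accuracy, with a large exponent. We also bound the Kullback–Leibler loss of the resulting density. The case in which all three conditions fail remains open.

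*AMS subject classifications:* 62G07, 62H12, 62H22

*Keywords:* Copula; Exponential series estimator; Interaction selection; Markov random field; Kullback–Leibler information criterion

## 1. Introduction

Deciding which variables act together is a basic task of multivariate analysis. When many asset returns or other measurements are recorded jointly, a few may interact in a way that no collection of two-way terms describes. A useful density estimator has to find such groups without inspecting all of them.

Chang and Wu [6] estimate a density on $\mathbb R^d$ by

$$
\hat f(\boldsymbol x)=\hat c\big(\hat F_1(x_1),\dots,\hat F_d(x_d)\big)\prod_{j=1}^d\hat f_j(x_j),\tag{1}
$$

where $\hat c$ is an exponential series estimator [2,22] of the copula density. Because the basis grows quickly with $d$, they build the model in stages, screen the candidates at each stage, and choose among the resulting models by an information criterion. This paper asks whether a search of that kind can be both cheap and guaranteed to succeed.

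The literature suggests that it cannot. Stagewise searches are usually justified by *heredity*, the assumption that an interaction is accompanied by terms of lower order; see, for example, Enouen and Sugiyama [8]. Without heredity, $k$ binary variables can interact while every $k-1$ of them are independent. Finding them is the sparse noisy parity problem, which is believed to require time $d^{\Omega(k)}$ [5,14]. Accordingly, the general algorithms for discrete Markov random fields of order $k$ take time $d^{\Theta(k)}$, even on graphs of bounded degree [11,14]. Gaitonde et al. [10] reach nearly quadratic time, but they observe a trajectory of the Glauber dynamics in place of a random sample. For continuous data, [12,19] treat two-way models. The methods of [17,20] allow polynomial interactions of higher order, but they optimize over the full list of candidates, which has about $d^k$ members when the structure is unknown.

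We show that this obstacle does not arise from the high-order terms of a polynomial series on the cube. Expand the log-density in Legendre polynomials. Call a pair of variables *damping* if it carries a two-way term that has even degree in both variables and a negative coefficient. Consider sparse models of fixed degree and bounded strength. Our structural result, Theorem 2, says that once the damping partners of a variable are conditioned on, any incomplete list of its neighbors can be extended by a test involving one new variable. Under weak dependence the same holds with no condition on the damping pairs.

Theorem 1 turns this into an estimator. If the damping pairs are absent or known, or if dependence is weak, all coefficients are estimated to fixed accuracy from $O(\log d)$ observations in $O(d^2\log d)$ operations. In particular, for *every* model in the class, knowing which pairs carry two-way terms suffices to find all the other interactions in nearly quadratic time. For binary data or a Fourier basis, neither this knowledge nor weak dependence removes the obstacle.

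The proof uses analytic continuation. After the main effects are removed, a bivariate margin of the copula is an entire function. Evaluating it far outside the unit square amplifies the interactions that contain both variables. Orthogonality forces the amplified interaction to be large and positive somewhere, and no function of the remaining variables can offset it. A polynomial extrapolation bound, of the type studied by Demanet and Townsend [7], carries this discrepancy back to the unit square.

The closest earlier idea that we know is due to Andoni et al. [1]. They learn sparse polynomial regressions under a continuous product design by correlating the squared response with basis functions. In our problem there is no response, and the law of the other variables is unknown and may be strongly dependent. Our procedure also borrows the growth of interactions one variable at a time from Friedman [9], the greedy construction of a superset of the neighbors from Bresler [4], and the pairwise pseudolikelihood from Liang and Qin [15].

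Section 2 defines the model and the estimator. Section 3 states the guarantees, and Section 4 gives the structural result and the selection procedure. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Estimator

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be iid vectors in $\mathbb R^d$, $d\ge2$, with density $f$. The marginal densities $f_j$ and distribution functions $F_j$ are unknown and unrestricted. Write $U_j=F_j(X_j)$, and let $\hat U_{jt}$ be the rank of $X_{jt}$ among $X_{j1},\dots,X_{jn}$, divided by $n$.

Let $L_l$ be the Legendre polynomial of degree $l$, normalized by $L_l(1)=1$. For $\alpha\in\{0,\dots,m\}^d$ put

$$
\phi_\alpha(\boldsymbol u)=\prod_{j=1}^dL_{\alpha_j}(2u_j-1),\qquad S(\alpha)=\{j:\alpha_j>0\}.
$$

The *order* of this term is $|S(\alpha)|$. We assume that $\boldsymbol U$ has density

$$
c_\theta(\boldsymbol u)=\exp\Big\{\sum_{j=1}^da_j(u_j)+p_\theta(\boldsymbol u)\Big\},\qquad
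p_\theta=\sum_{|S(\alpha)|\ge2}\theta_\alpha\phi_\alpha,\tag{2}
$$

where the main effects $a_j$ make the margins uniform. For each $\theta$ there is exactly one such density [18, Theorem 1 and Corollary 2]. This is the exponential series model with the marginal constraints imposed exactly, also known as a minimum information copula [16].

The set of neighbors $N(i)$ consists of the $j\ne i$ that share a nonzero term with $i$. We write $\theta\in\Theta(m,\Delta,\beta)$ if

$$
|N(i)|\le\Delta\quad\text{and}\quad\sum_{\alpha:\,i\in S(\alpha)}|\theta_\alpha|\le\beta\qquad\text{for every }i.
$$

Terms of every order up to $\Delta+1$ may occur. The bound $\beta$ may be large, so correlations need not decay along the graph.

**Definition 1.** The pair $\{i,j\}$ is *damping* if $\theta_\alpha<0$ for some $\alpha$ with $S(\alpha)=\{i,j\}$ and with $\alpha_i$ and $\alpha_j$ both even. The set of damping partners of $i$ is denoted by $D(i)$.

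The procedure of Section 4.2 computes an estimate $\hat\theta$ from the ranks. Its inputs are $m,\Delta,\beta$, an accuracy $\varepsilon$, and for each $i$ a *starting family* $\mathcal S_i$. The members of $\mathcal S_i$ are subsets of $\{1,\dots,d\}\setminus\{i\}$ with at most $\Delta$ elements, and the default is $\mathcal S_i=\{\emptyset\}$. The density estimator is (1) with $\hat c=c_{\hat\theta}$.

## 3. Large sample properties

An operation means an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$.

**Theorem 1.** *Fix integers $m,\Delta\ge1$ and a number $\beta>0$. There are constants $\beta_0=\beta_0(m,\Delta)>0$ and $\kappa=\kappa(m,\Delta,\beta)$ with the following property. Let $\theta\in\Theta(m,\Delta,\beta)$, let $\varepsilon,\delta\in(0,1)$, and let*

$$
n\ge(2/\varepsilon)^\kappa\log(d/\delta).
$$

*Suppose that either*

*(a) $D(i)\in\mathcal S_i$ for every $i$, or*

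*(b) $\beta\le\beta_0$ and $\emptyset\in\mathcal S_i$ for every $i$.*

*Given the ranks, the procedure uses at most $(2/\varepsilon)^\kappa\,n\,d\sum_i|\mathcal S_i|$ operations. With probability at least $1-\delta$,*

$$
|\hat\theta_\alpha-\theta_\alpha|\le\varepsilon\quad\text{and}\quad|\hat\theta_\alpha|\le|\theta_\alpha|\qquad\text{for all }\alpha.\tag{3}
$$

Thus no absent term is selected, and every term with $|\theta_\alpha|>\varepsilon$ is selected.

**Corollary 1.** *Fix $m,\Delta,\beta,\varepsilon,\delta$. For $\theta\in\Theta(m,\Delta,\beta)$, property (3) is attained with probability at least $1-\delta$ from $O(\log d)$ observations in $O(d^2\log d)$ operations in each of the following cases:*

*(i) there is no damping pair;*

*(ii) we are given a graph of maximal degree at most $\Delta$ that contains all damping pairs;*

*(iii) $\beta\le\beta_0(m,\Delta)$.*

*If we know only that $|D(i)|\le r\le\Delta$ for all $i$, then $O(d^{2+r}\log d)$ operations suffice.*

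Case (i) restricts the signs of some two-way coefficients and nothing else. It includes every model whose two-way terms are bilinear. It also includes every model with no two-way terms at all, where heredity fails completely.

Write $\mathrm{KL}(f\|g)=\int f\log(f/g)$ for the Kullback–Leibler Information Criterion. The next result combines Theorem 1 with the decomposition of this criterion used in [6].

**Corollary 2.** *Let $\hat f_j$ be any marginal density estimates, let $\hat F_j$ be their distribution functions, and put $K_j=\mathrm{KL}(f_j\|\hat f_j)$. If $\theta\in\Theta(m,\Delta,\beta)$ and (3) holds, then*

$$
\mathrm{KL}(f\|\hat f)\le\sum_{j=1}^d\big(K_j+3m^2\beta\sqrt{K_j}\big)+2(m+1)^{\Delta+1}d\,\varepsilon .
$$

The operation counts refer to $\hat\theta$, which determines $c_{\hat\theta}$. As is usual for Markov random fields, they do not include numerical normalization of the fitted density.

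The following standard statistical query argument (compare [5]) shows that the choice of basis matters.

**Example 1.** For a set $A$ of $k\ge3$ coordinates and an arbitrarily small $\vartheta>0$, let

$$
c_A(\boldsymbol u)\propto\exp\Big\{\vartheta\cos\Big(2\pi\sum_{j\in A}u_j\Big)\Big\}.
$$

This copula is weakly dependent and has no two-way terms. Integrating over any one coordinate in $A$ gives the constant $1$. Hence the functions $c_A-1$ are orthogonal, and they have a common squared norm $\chi^2$.

Take any function bounded by one. By Bessel's inequality, its mean under $c_A$ differs from its mean under independence by more than $\zeta$ for at most $\chi^2/\zeta^2$ sets $A$. Consider a deterministic method that sees only such means, each with error up to $\zeta$. It needs at least $\binom dk\zeta^2/\chi^2$ of them to distinguish these copulas from independence.

## 4. Model specification

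### 4.1. Detecting a missing neighbor

For an integer $b$, let $J_l=((l-1)/b,\,l/b]$, $l=1,\dots,b$, and let $\mathcal G$ be the set of midpoints of these bins. Fix $i$ and a set $T$ not containing $i$. Let $\mathbb P_s$ and $\mathbb E_s$ refer to the conditional law given $\boldsymbol U_T=s$, and put $\xi_l=1\{U_i\in J_l\}$.

For $j\notin T\cup\{i\}$, an *adjustment omitting $j$* is a self-adjoint operator $\Pi$ on $L^2(\mathbb P_s)$, of norm at most one, whose values are functions of the coordinates outside $T\cup\{i,j\}$. Taking the mean is an example. So is any least squares or ridge regression on functions of those coordinates.

**Theorem 2.** *There are constants $\beta_0=\beta_0(m,\Delta)>0$ and $\kappa_0=\kappa_0(m,\Delta,\beta)$ with the following property. Let $\theta\in\Theta(m,\Delta,\beta)$, $\varepsilon\in(0,1)$ and $b\ge(2/\varepsilon)^{\kappa_0}$. Suppose that $|\theta_\alpha|\ge\varepsilon$ for some $\alpha$ with $i\in S(\alpha)\not\subset T\cup\{i\}$, and that either*

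*(a) $D(i)\subset T$, or (b) $\beta\le\beta_0$.*

*Then there exist $j\in N(i)\setminus T$ and $s\in\mathcal G^T$ such that, for every adjustment $\Pi$ omitting $j$,*

$$
\max_{l,l'}\Big|\mathbb E_s\big[(\xi_l-\Pi\xi_l)\,1\{U_j\in J_{l'}\}\big]\Big|\ge b^{-3}.\tag{4}
$$

Take $T=\emptyset$ and let $\Pi$ be the mean. It follows that a pairwise independent copula of the form (2) with no damping pair is the independence copula.

The uniformity in $\Pi$ is what makes selection efficient. Many variables that are not neighbors may be correlated with $U_i$. By (4), regressing on them cannot remove the signal of the neighbor $j$.

### 4.2. The hierarchical procedure

Put $b=\lceil(2/\varepsilon)^{\kappa_1}\rceil$, where $\kappa_1=\kappa_1(m,\Delta,\beta)$ is sufficiently large. Steps 1–3 are carried out for each $i$.

**Step 1 (screening, for given $T$ and $s\in\mathcal G^T$).** Let $\hat{\mathbb E}$ denote the average over those $\hat{\boldsymbol U}_t$ with $|\hat U_{jt}-s_j|\le b^{-17}$ for all $j\in T$. If there are none, return nothing. The candidates are the indicators $1\{u_j\in J_{l'}\}$ with $j\notin T\cup\{i\}$.

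Start with an empty list of candidates. Given the current list $\psi=(\psi_1,\dots,\psi_q)^\top$, form the ridge residuals

$$
\hat e_l=\xi_l-\psi^\top\big(\mathrm{Id}+\hat{\mathbb E}\psi\psi^\top\big)^{-1}\hat{\mathbb E}\psi\xi_l,\qquad l=1,\dots,b.
$$

If $|\hat{\mathbb E}\,\hat e_l\psi'|\ge b^{-3}/2$ for some $l$ and some candidate $\psi'$, append $\psi'$ and repeat. Repetitions in the list are allowed. Otherwise stop and return the variables that occur in the list.

**Step 2 (growth).** Start with $\mathcal T=\mathcal S_i$ and perform $\Delta$ rounds. In each round, run Step 1 for every current $T\in\mathcal T$ with $|T|<\Delta$ and every $s\in\mathcal G^T$. Add $T\cup\{j\}$ to $\mathcal T$ for each returned $j$.

**Step 3 (choice of model).** For points $\boldsymbol u,\boldsymbol u'$, let $\tilde{\boldsymbol u},\tilde{\boldsymbol u}'$ be the same points with their $i$th coordinates exchanged. For $i\in S(\alpha)$ put

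$$
\omega_\alpha(\boldsymbol u,\boldsymbol u')=\phi_\alpha(\boldsymbol u)+\phi_\alpha(\boldsymbol u')-\phi_\alpha(\tilde{\boldsymbol u})-\phi_\alpha(\tilde{\boldsymbol u}').
$$

Let $\hat\gamma^{(i)}$ minimize

$$
\hat{\mathcal L}(\gamma)=\frac1{\lfloor n/2\rfloor}\sum_{t\le n/2}\log\Big[1+\exp\big\{-\gamma\cdot\omega(\hat{\boldsymbol U}_{2t-1},\hat{\boldsymbol U}_{2t})\big\}\Big].
$$

The minimum is over $T\in\mathcal T$ and over vectors $\gamma$ supported on the terms of order at least two with $i\in S(\alpha)\subset T\cup\{i\}$. The entries of $\gamma$ are multiples of $1/b$ in $[-\beta,\beta]$. The criterion is convex in $\gamma$, and the grid only simplifies the operation count.

**Step 4 (thresholding).** For each $\alpha$, take $i=\min S(\alpha)$ and set

$$
\hat\theta_\alpha=\operatorname{sign}(\hat\gamma^{(i)}_\alpha)\,\big(|\hat\gamma^{(i)}_\alpha|-\varepsilon/2\big)_+ .
$$

Only nonzero entries are stored.

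## 5. Concluding remarks

For sparse polynomial copulas of fixed degree and bounded strength, the exponent of $d$ in the cost of model selection is bounded in terms of the two-way coefficients alone. Interactions of higher order can be found without any support from terms of lower order.

We have not proved a nearly quadratic bound when dependence is strong and the damping pairs are unknown. Such pairs allow an interaction like $-x^2y^2z^2$, which stays bounded above for all real arguments, and our amplification argument then gives nothing. We know of no polynomial copula for which the search actually fails.

The exponents produced by the proofs are very large, and $\beta_0$ comes from a compactness argument. The results therefore describe how cost scales with dimension, and they do not recommend tuning constants. They also treat $m$ as fixed. Example 1 shows that smoothness alone cannot replace this assumption in a search based on sample means.

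## Appendix. Proofs

Throughout, $C$ and $c$ denote positive constants that depend only on $m,\Delta,\beta$.

### A.1. Preliminaries

In A.1 and A.2 we rescale each coordinate to $V_j=2U_j-1\in I=[-1,1]$, along with the bins and the grid. We write $\lambda$ for the uniform probability on any power of $I$. On $I$ we have $|L_l|\le1$ and $|L_l'|\le m^2$ for $l\le m$. Also $\int L_l\,d\lambda=0$ for $l\ge1$, the polynomial $L_l$ has the parity of $l$, and $L_l(x)\ge1$ for $x\ge1$.

We use the inequalities of Markov and Bernstein [3]. For a polynomial $h$ of degree at most $N$, and for $\tau>0$ and $\rho\ge1$,

$$
\sup_{[-\tau,\tau]}|h'|\le\frac{N^2}{\tau}\sup_{[-\tau,\tau]}|h|,\tag{A.1}
$$

$$
\sup_{x\in\mathbb C,\ |x|\le\rho\tau}|h(x)|\le(3\rho)^N\sup_{[-\tau,\tau]}|h|.\tag{A.2}
$$

Put $\Gamma=(m+1)^{2\Delta+2}$. Let $h$ be a polynomial in at most $\Delta+1$ variables, of degree at most $m$ in each. Its Legendre coefficients satisfy $|h_\alpha|\le\prod_j(2\alpha_j+1)\int|h|\,d\lambda$. Summing gives

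$$
\sup_{\text{cube}}|h|\le\sum_\alpha|h_\alpha|\le\Gamma\int|h|\,d\lambda.\tag{A.3}
$$

**Lemma 1.** *Let $\theta\in\Theta(m,\Delta,\beta)$. Each $a_j$ has oscillation at most $2\beta$ and Lipschitz constant at most $m^2\beta$. For disjoint sets $A$ and $T$, the conditional density of $\boldsymbol V_A$ given $\boldsymbol V_T$, relative to $\lambda$, lies between $e^{-4\beta|A|}$ and $e^{4\beta|A|}$.*

**Proof.** Since the $j$th margin is uniform, $e^{-a_j(x)}$ is the integral of $\exp\{\sum_{l\ne j}a_l+p_\theta\}$ over the other coordinates. We take the version of $a_j$ for which this holds at every $x$. Moving coordinate $j$ from $x$ to $x'$ changes $p_\theta$ by at most $\min(2\beta,m^2\beta|x-x'|)$, which proves the first claim.

The conditional log-density of $V_j$ given all other coordinates thus has oscillation at most $4\beta$. The density therefore lies in $[e^{-4\beta},e^{4\beta}]$. Conditioning on fewer coordinates averages such densities, and the chain rule completes the proof. ∎

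**Lemma 2.** *If $h$ is entire, $\tau\ge1$ and $N\ge1$ is an integer, then*

$$
\sup_{|x|\le\tau}|h|\le(3\tau)^N\sup_I|h|+4\cdot2^{-N}\sup_{|x|\le6\tau}|h|.
$$

**Proof.** Let $M$ be the last supremum, and let $h_N$ be the Taylor polynomial of degree $N-1$ at zero. Cauchy's estimates give $|h(x)-h_N(x)|\le2M\{|x|/(6\tau)\}^N$ for $|x|\le\tau$. Hence $\sup_I|h_N|\le\sup_I|h|+2M(6\tau)^{-N}$. By (A.2),

$$
\sup_{|x|\le\tau}|h_N|\le(3\tau)^N\sup_I|h|+2M2^{-N}.
$$

Adding the remainder, which is at most $2M6^{-N}$, proves the claim. ∎

The next lemma is needed only for weak dependence.

**Lemma 3.** *Let $\mathcal K$ be the set of real polynomials on $I^\Delta$ of degree at most $m$ in each variable, with mean zero and supremum norm in $[1/2,1]$. There is $Y=Y(m,\Delta)\ge1$ with the following property. For each $P\in\mathcal K$ one can choose a coordinate $y$, with the others denoted by $z$, and a value $y_*\in[-Y,Y]$ such that*

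$$
\Big|\log\int e^{P(y_*,z)}\lambda(dz)\Big|>5.\tag{A.4}
$$

**Proof.** Fix $P\in\mathcal K$. It is not constant, so for some coordinate $y$ its leading term is $y^lq(z)$ with $l\ge1$ and $q\not\equiv0$. The function $M(y)=\max_zP(y,z)$ is semialgebraic. As $y\to\infty$, such a function is either eventually zero or asymptotic to a nonzero multiple of a rational power of $y$ [21]. So either $M$ is bounded above on $[1,\infty)$, or $M(y)\ge y^a$ for some $a>0$ and all large $y$.

In the first case $q\le0$ on the cube, and hence $q<0$ almost everywhere. The integral in (A.4) then tends to zero as $y_*\to\infty$, by dominated convergence.

In the second case the derivatives of $P$ in $z$ are $O(y^m)$. So $P\ge M(y)-1$ on a set whose measure is at least a positive multiple of $y^{-m\Delta}$, and the integral tends to infinity.

In both cases (A.4) holds at some $y_*$. It continues to hold at that $y_*$ in a neighborhood of $P$. Finitely many such neighborhoods cover the compact set $\mathcal K$. ∎

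### A.2. Proof of Theorem 2

Put $B=N(i)\setminus T$, $x=V_i$ and $v=\boldsymbol V_B$. Let $P_x(s,v)$ be the sum of the terms of $p_\theta$ with $i\in S(\alpha)\not\subset T\cup\{i\}$. Apart from $x$, it involves at most $\Delta$ variables. It has mean zero in $x$ for fixed $(s,v)$, and mean zero in $v$ for fixed $(x,s)$.

For complex $x$, let $\|P_x\|$ be the supremum of $|P_x(s,v)|$ over the real cube. Then $\|P_x\|\le\beta$ for $x\in I$. We put $\varrho=(16m^2\Delta\Gamma)^{-1}$ and take $\kappa_0$ large enough that $b\ge1/\varrho$. Every point of $I$ is then within $\varrho$ of the grid.

**Part 1: the scale of $x$.** By (A.3), $\sup_{x\in I}\|P_x\|\ge\varepsilon/\Gamma$. For fixed $(s,v)$, the polynomial $x\mapsto P_x(s,v)$ vanishes somewhere in $I$. So (A.1) gives

$$
\frac\varepsilon\Gamma\le\frac{2m^2}\tau\sup_{x\in[-\tau,\tau]}\|P_x\|\qquad(\tau\ge1).
$$

Let $\Lambda>\beta$ be a constant depending only on $m,\Delta,\beta$, to be fixed in Part 3. From now on, $\tau$ is the smallest number for which the supremum above equals $\Lambda$. Then

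$$
1<\tau\le2m^2\Gamma\Lambda/\varepsilon,\qquad\|P_{x_0}\|=\Lambda\ \text{ for some }x_0\in\{-\tau,\tau\}.\tag{A.5}
$$

**Part 2: an entire function representing (4).** Fix for the moment $j\in B$, a value $s$, and an adjustment $\Pi$ omitting $j$. Put $y=V_j$, and let $z$ collect all coordinates outside $T\cup\{i,j\}$. Let $R_y(z)$ be the sum of the terms that contain $j$ but not $i$. Suppressing $s$, we can write

$$
\mathbb P_s(dx,dy,dz)=Z^{-1}e^{P_x(y,z)+R_y(z)}\,\mu(dx)\,\mu'(dy)\,\nu(dz)
$$

with probability measures $\mu,\mu',\nu$. Here $\mu$ absorbs $a_i$ and the terms with $i\in S(\alpha)\subset T\cup\{i\}$, the measure $\mu'$ absorbs $a_j$, and $\nu$ absorbs everything else.

By Lemma 1, $\mu\ge e^{-4\beta}\lambda$ and $\mu'\ge e^{-2\beta}\lambda$. On the cube $|P+R|\le2\beta$. Hence $|\log Z|\le2\beta$, and the density of $\mathbb P_s$ relative to $\mu\otimes\mu'\otimes\nu$ lies in $[e^{-4\beta},e^{4\beta}]$. Together with Lemma 1, this shows that

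$$
\text{the margin of }\nu\text{ on }B\setminus\{j\}\text{ has }\lambda\text{-density in }[e^{-4\beta\Delta},e^{4\beta\Delta}].\tag{A.6}
$$

Define

$$
G_y(z)=\int e^{P_x(y,z)}\mu(dx),\qquad\pi_x(y,z)=\frac{e^{P_x(y,z)}}{G_y(z)},\qquad H_x=\Pi\pi_x .
$$

For $x\in I$, the function $\pi_x$ is the conditional $\mu$-density of $V_i$ given $(y,z)$. The map $x\mapsto\pi_x$ is entire, with values in the bounded functions on the cube, and $|\pi_x|\le e^{\beta+\|P_x\|}$. Extend $\Pi$ to complex functions by linearity. Then $H_x$ is a function of $z$ alone, it is entire in $x$, and

$$
\int|H_x|\,d\nu\le e^{4\beta}\|H_x\|_{L^2(\mathbb P_s)}\le e^{5\beta+\|P_x\|}.\tag{A.7}
$$

It follows that

$$
\Psi(x,y)=\int\big\{e^{P_x(y,z)}-H_x(z)G_y(z)\big\}\,e^{R_y(z)}\,\nu(dz)
$$

is entire on $\mathbb C^2$ and real on $\mathbb R^2$.

The operator $\Pi$ is self-adjoint and its values are functions of $z$. It therefore annihilates every function with conditional mean zero given $(y,z)$. So $\Pi\xi_l=\int_{J_l}H_x\,\mu(dx)$, and

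$$
\mathbb E_s\big[(\xi_l-\Pi\xi_l)1\{V_j\in J_{l'}\}\big]=Z^{-1}\int_{J_l}\int_{J_{l'}}\Psi(x,y)\,\mu'(dy)\,\mu(dx).\tag{A.8}
$$

For $Y\ge1$ put $\beta_Y=\beta(3Y)^m$. By (A.2),

$$
|R_y(z)|\le\beta_Y\quad\text{and}\quad|\log G_y(z)|\le\beta_Y\qquad\text{for }y\in[-Y,Y].\tag{A.9}
$$

**Part 3: $\Psi$ is not small on a large rectangle.** We find constants $Y$ and $\Lambda$, an index $j\in B$ and a grid point $s$ such that, for every $\Pi$,

$$
\sup_{x\in[-\tau,\tau],\ y\in[-Y,Y]}|\Psi(x,y)|\ge1/40.\tag{A.10}
$$

*Case (a).* Put

$$
Y=64m^2\Delta\Gamma,\qquad w=(\varrho e^{-4\beta}/2)^\Delta,\qquad\Lambda=3\beta_Y+5\beta+\log(2/w).
$$

By (A.5), $|P_{x_0}(s,v)|=\Lambda$ at some point $(s,v)$. For this $s$, the polynomial vanishes at some other value of $v$. Pass between the two values one coordinate at a time. We obtain $j\in B$ and values of the other coordinates for which $y\mapsto P_{x_0}(s,y,z)$ has oscillation at least $\Lambda/\Delta$ on $I$. By (A.1) there is $y_0\in[-Y,Y]$ with

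$$
|P_{x_0}(s,y_0,z)|\ge\frac{Y\Lambda}{2m^2\Delta}=32\Gamma\Lambda .
$$

This exceeds $\Lambda$, so $|y_0|>1$.

Consider the random variable $Q=P_{\pm\tau}(s,\pm y_0,z)$, where the two signs are independent and fair, and $(s,z)$ is independently uniform on the cube. Let $M\ge32\Gamma\Lambda$ be the maximum of $|Q|$.

Averaging over $(s,z)$ removes every term except those with $S(\alpha)=\{i,j\}$. Averaging over the signs then removes those of odd degree in either variable. Hence

$$
\mathbb EQ=\sum_{\substack{S(\alpha)=\{i,j\}\\ \alpha_i,\alpha_j\text{ even}}}\theta_\alpha L_{\alpha_i}(\tau)L_{\alpha_j}(|y_0|)\ge0,
$$

because $j\notin D(i)$. By (A.3), $\mathbb E|Q|\ge M/(4\Gamma)$. The positive part of $Q$ thus has mean at least $M/(8\Gamma)$. So for some $x_*=\pm\tau$, some $y_*=\pm y_0$ and some $(s,z)$,

$$
P_{x_*}(s,y_*,z)\ge M/(8\Gamma).
$$

This polynomial depends on fewer than $\Delta$ coordinates of $(s,z)$. By (A.1), each of its partial derivatives is at most $m^2M$ in absolute value. It therefore remains at least $M/(16\Gamma)\ge2\Lambda$ when each coordinate moves by at most $\varrho$ within $I$.

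Move $s$ to a nearest grid point. By (A.6), $P_{x_*}(s,y_*,z)\ge2\Lambda$ on a set of $\nu$-measure at least $w$. Now (A.7) and (A.9) give

$$
\Psi(x_*,y_*)\ge we^{2\Lambda-\beta_Y}-e^{5\beta+\Lambda+2\beta_Y}=e^{5\beta+\Lambda+2\beta_Y}\ge1 .
$$

*Case (b).* Take $\Lambda=1$, and take $Y$ from Lemma 3. Choose $\beta_0\in(0,1)$ so small that $\beta\le\beta_0$ implies

$$
\beta_Y+4\beta\Delta\le1,\qquad e^{5\beta+1}\big(e^{2\beta_Y}-e^{-2\beta_Y}\big)\le1/20 .
$$

By (A.5) and (A.1), there is a grid point $s$ with $\sup_v|P_{x_0}(s,v)|\in[1/2,1]$. Apply Lemma 3 to $P_{x_0}(s,\cdot)$, adding idle variables if $|B|<\Delta$. An idle variable cannot satisfy (A.4), so the chosen coordinate is some $j\in B$. Put

$$
\Phi(y)=\int e^{P_{x_0}(y,z)+R_y(z)}\nu(dz).
$$

By (A.6) and (A.9), $\log\Phi(y)$ is within $1$ of $\log\int e^{P_{x_0}(y,z)}\lambda(dz)$ for $|y|\le Y$. Hence $|\log\Phi(0)|\le2$ and $|\log\Phi(y_*)|>4$, which gives

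$$
|\Phi(y_*)-\Phi(0)|\ge e^{-2}-e^{-4}>1/10 .
$$

By (A.7) and (A.9), the other part of $\Psi(x_0,y)$ changes by at most $1/20$ between $y=0$ and $y=y_*$. So $|\Psi(x_0,y_*)-\Psi(x_0,0)|\ge1/20$, and (A.10) follows.

In both cases $j$ and $s$ were chosen without reference to $\Pi$.

**Part 4: return to the square.** Let $x,y$ be complex with $|x|\le6\tau$ and $|y|\le6Y$. By (A.2),

$$
\|P_x\|\le18^m\Lambda,\qquad|P_x(y,z)|\le18^m(18Y)^m\Lambda,\qquad|R_y(z)|\le\beta(18Y)^m,
$$

and $|G_y(z)|\le\exp\{\beta(18Y)^m\}$. With (A.7), these bounds give $|\Psi|\le K$ on this bidisc, for a constant $K=K(m,\Delta,\beta)$. In particular, $K$ does not depend on $\varepsilon$.

Choose an integer $N\ge1$ with $4K2^{-N}\le1/80$, and apply Lemma 2 in $y$. By (A.10), there are $x\in[-\tau,\tau]$ and $y\in I$ with

$$
|\Psi(x,y)|\ge c_1:=(3Y)^{-N}/80 .
$$

Choose an integer $N'\ge1$ with $4K2^{-N'}\le c_1/2$, and apply Lemma 2 in $x$. By (A.5),

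$$
\sigma:=\sup_{I^2}|\Psi|\ge\tfrac12c_1(3\tau)^{-N'}\ge c\,\varepsilon^{N'} .
$$

Cauchy's estimates bound both partial derivatives of $\Psi$ by $K$ on $I^2$. If $b\ge8K/\sigma$, then on some product of two bins $\Psi$ has constant sign and absolute value at least $\sigma/2$. For these bins, (A.8) is at least $e^{-8\beta}b^{-2}\sigma/2$ in absolute value. This is at least $b^{-3}$ if $b\ge2e^{8\beta}/\sigma$. Both requirements on $b$ hold when $\kappa_0$ is large enough. ∎

### A.3. Proof of Theorem 1

Put $\varepsilon'=\varepsilon/C_1$, where the constant $C_1\ge1$ is fixed at the end. Take $\kappa_1$ so large that $b\ge(2/\varepsilon')^{\kappa_0}$, that $b\ge1/\varepsilon'$, and that $b$ exceeds the finitely many constants required below. Put $\eta=b^{-18\Delta-17}$.

**Sampling error.** Kiefer [13] showed that the empirical distribution function of $n$ iid vectors in $\mathbb R^k$ has uniform error above $\eta$ with probability at most $C_ke^{-n\eta^2}$. Here $C_k$ depends only on $k$. Suppose that $n\ge C\eta^{-2}\log(bd/\delta)$, which holds for large $\kappa$.

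By a union bound, with probability at least $1-\delta/2$ this error is at most $\eta$ for every set of at most $\Delta+1$ coordinates of $\boldsymbol U$. In particular, $|\hat U_{jt}-U_{jt}|\le\eta$ for all $j,t$. The margins are uniform, so enlarging or shrinking a box by $\eta$ changes its probability by at most $C\eta$. Therefore, for every box in at most $\Delta+1$ coordinates,

$$
\big|\text{fraction of the }\hat{\boldsymbol U}_t\text{ in the box}-\text{probability of the box}\big|\le C\eta.\tag{A.11}
$$

Let $\mathcal L(\gamma)=\mathbb E\log[1+\exp\{-\gamma\cdot\omega(\boldsymbol U,\boldsymbol U')\}]$, where $\boldsymbol U'$ is an independent copy of $\boldsymbol U$. Over all $i$ and all sets $T$ with $|T|\le\Delta$, Step 3 admits at most $(bd)^C$ vectors $\gamma$. For each of them the loss is bounded by $C$, and it changes by at most $C\eta$ when the observations are replaced by their normalized ranks. Hoeffding's inequality and a union bound show that, outside a further event of probability $\delta/2$,

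$$
|\hat{\mathcal L}(\gamma)-\mathcal L(\gamma)|\le C\eta\quad\text{for all these }\gamma.\tag{A.12}
$$

We assume (A.11) and (A.12) in the analysis of correctness below.

**Termination and cost.** In Step 1 consider the nonnegative quantity

$$
\sum_{l=1}^b\min_{w\in\mathbb R^q}\big\{\hat{\mathbb E}(\xi_l-w^\top\psi)^2+|w|^2\big\}.
$$

It equals $1$ for the empty list. Suppose that $\psi'$ is appended because of the residual $\hat e_l$. Keeping the old coefficients and giving $\psi'$ the coefficient $\frac12\hat{\mathbb E}\hat e_l\psi'$ lowers the $l$th summand by at least $\frac12(\hat{\mathbb E}\hat e_l\psi')^2\ge b^{-6}/8$. No other summand increases. Hence the list has length $q\le8b^6$.

One run of Step 1 therefore costs at most $b^Cnd$ operations. Each round of Step 2 multiplies $|\mathcal T|$ by at most $1+8b^{\Delta+6}$, so $|\mathcal T|\le b^C|\mathcal S_i|$. Step 3 costs at most $b^Cn|\mathcal T|$. This proves the operation count.

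**Step 1 returns a missing neighbor.** Let $|T|<\Delta$ and $s\in\mathcal G^T$. By Lemma 1, the window around $s$ has probability at least $b^{-18\Delta}$. For $s'$ in the window, the conditional densities of the remaining coordinates given $s'$ and given $s$ have a log-ratio bounded by $Cb^{-17}$. Together with (A.11), this gives

$$
|\hat{\mathbb E}h-\mathbb E_sh|\le Cb^{-17}\le b^{-16}\tag{A.13}
$$

whenever $h$ is a product of two bin indicators of coordinates outside $T$.

Suppose that Theorem 2 applies to $T$ with accuracy $\varepsilon'$, and let $j$ and $s$ be as given there. Suppose that Step 1 stops with a list $\psi$ in which $j$ does not occur. Put $\Sigma=\mathbb E_s\psi\psi^\top$. Then

$$
\Pi h=\psi^\top(\mathrm{Id}+\Sigma)^{-1}\mathbb E_s\psi h
$$

is an adjustment omitting $j$. By (4), there are $l$ and a bin indicator $\psi'$ of $U_j$ with

$$
\big|\mathbb E_s\xi_l\psi'-(\mathbb E_s\psi\psi')^\top(\mathrm{Id}+\Sigma)^{-1}\mathbb E_s\psi\xi_l\big|\ge b^{-3}.
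$$

Now replace $\mathbb E_s$ by $\hat{\mathbb E}$. Before and after the replacement, the two vectors have norm at most $\sqrt q$ and the inverse matrix has norm at most one. By (A.13), each vector changes by at most $\sqrt q\,b^{-16}$, and the inverse matrix changes by at most $qb^{-16}$. The whole expression thus changes by at most

$$
(q+1)^2b^{-16}\le81b^{-4}\le b^{-3}/2 .
$$

So $|\hat{\mathbb E}\hat e_l\psi'|\ge b^{-3}/2$, which contradicts the stopping rule. Hence $j$ is returned.

**Step 2 produces an adequate set.** Start from $T=D(i)$ in case (a), and from $T=\emptyset$ in case (b). In both cases $T\in\mathcal S_i$ and $T\subset N(i)$.

Suppose that some term containing $i$, with $|\theta_\alpha|\ge\varepsilon'$, has $S(\alpha)\not\subset T\cup\{i\}$. Then $|T|<\Delta$, and the next round adds a set $T\cup\{j\}$ with $j\in N(i)\setminus T$. After at most $\Delta$ rounds, $\mathcal T$ contains a set $T_*$ such that every such term has $S(\alpha)\subset T_*\cup\{i\}$.

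**Step 3 is accurate.** Let $\theta^{(i)}$ be the vector of true coefficients of the terms containing $i$. Exchanging $u_i$ and $u_i'$ preserves Lebesgue measure, changes the sign of $\omega$, and multiplies $c_\theta(\boldsymbol u)c_\theta(\boldsymbol u')$ by $\exp(-\theta^{(i)}\cdot\omega)$. The function

$$
\frac{c_\theta(\boldsymbol u)c_\theta(\boldsymbol u')\,\omega_\alpha}{1+\exp(\theta^{(i)}\cdot\omega)}
$$

therefore changes sign under the exchange and integrates to zero. This says that $\nabla\mathcal L(\theta^{(i)})=0$. For each $\gamma$ admitted in Step 3, both $\gamma\cdot\omega$ and $\theta^{(i)}\cdot\omega$ are bounded by $C$. Taylor's formula gives

$$
c\,\mathbb E\{(\gamma-\theta^{(i)})\cdot\omega\}^2\le\mathcal L(\gamma)-\mathcal L(\theta^{(i)})\le C\|\gamma-\theta^{(i)}\|_1^2 .
$$

The expression in braces involves at most $2\Delta+1$ coordinates of each of $\boldsymbol U$ and $\boldsymbol U'$. By Lemma 1, its second moment is at least $c$ times its second moment under Lebesgue measure. Under Lebesgue measure, its conditional mean given $\boldsymbol u$ is $\sum_\alpha(\gamma_\alpha-\theta^{(i)}_\alpha)\phi_\alpha(\boldsymbol u)$. Jensen's inequality and orthogonality now yield

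$$
\mathcal L(\gamma)-\mathcal L(\theta^{(i)})\ge c\,\|\gamma-\theta^{(i)}\|_\infty^2 .
$$

Obtain $\gamma_*$ from $\theta^{(i)}$ by keeping the terms inside $T_*\cup\{i\}$ and rounding them toward zero to the grid. The vector $\theta^{(i)}$ has at most $(m+1)^{\Delta+1}$ nonzero entries, so $\|\gamma_*-\theta^{(i)}\|_1\le C\varepsilon'$. Since $\hat{\mathcal L}(\hat\gamma^{(i)})\le\hat{\mathcal L}(\gamma_*)$, (A.12) gives

$$
\|\hat\gamma^{(i)}-\theta^{(i)}\|_\infty^2\le C(\varepsilon'^2+\eta)\le2C\varepsilon'^2 .
$$

The constant $C$ does not depend on $C_1$. Choose $C_1$ so that the right side is at most $(\varepsilon/2)^2$. Soft thresholding at $\varepsilon/2$ then gives both inequalities in (3). ∎

### A.4. Proofs of the corollaries

**Proof of Corollary 1.** In cases (i) and (iii), take $\mathcal S_i=\{\emptyset\}$. In case (ii), take all subsets of the neighborhood of $i$ in the given graph, so that $|\mathcal S_i|\le2^\Delta$. For the last statement, take all sets of at most $r$ variables. Apply Theorem 1 with $n=O(\log d)$. Ranking costs $O(dn\log n)$ operations, which is of smaller order. ∎

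**Proof of Corollary 2.** By (3), $\hat\theta\in\Theta(m,\Delta,\beta)$. Write $\hat c=c_{\hat\theta}$. Both copulas have uniform margins, so the main effects cancel in the sum

$$
\mathrm{KL}(c_\theta\|\hat c)+\mathrm{KL}(\hat c\|c_\theta)=\int(c_\theta-\hat c)(p_\theta-p_{\hat\theta})\le2\|\theta-\hat\theta\|_1\le2(m+1)^{\Delta+1}d\,\varepsilon .
$$

Next, with $\boldsymbol X\sim f$ and the estimates held fixed,

$$
\mathrm{KL}(f\|\hat f)=\sum_jK_j+\mathrm{KL}(c_\theta\|\hat c)+\mathbb E\log\frac{\hat c(F_1(X_1),\dots,F_d(X_d))}{\hat c(\hat F_1(X_1),\dots,\hat F_d(X_d))}.
$$

By Lemma 1, $\log\hat c$ has Lipschitz constant at most $4m^2\beta$ in each coordinate of $[0,1]^d$. Pinsker's inequality gives $\sup|\hat F_j-F_j|\le\sqrt{K_j/2}$. The last term is therefore at most $3m^2\beta\sum_j\sqrt{K_j}$. ∎

## References

[1] A. Andoni, R. Panigrahy, G. Valiant, L. Zhang, Learning sparse polynomial functions, in: Proc. ACM–SIAM Symposium on Discrete Algorithms, 2014.

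[2] A.R. Barron, C.-H. Sheu, Approximation of density functions by sequences of exponential families, Ann. Statist. 19 (1991) 1347–1369.

[3] P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, New York, 1995.

[4] G. Bresler, Efficiently learning Ising models on arbitrary graphs, in: Proc. ACM Symposium on Theory of Computing, 2015.

[5] G. Bresler, D. Gamarnik, D. Shah, Structure learning of antiferromagnetic Ising models, in: Advances in Neural Information Processing Systems, 2014.

[6] M.-S. Chang, X. Wu, Transformation-based nonparametric estimation of multivariate densities, J. Multivariate Anal. 135 (2015) 71–88.

[7] L. Demanet, A. Townsend, Stable extrapolation of analytic functions, Found. Comput. Math. 19 (2019) 297–331.

[8] J. Enouen, M. Sugiyama, A complete decomposition of KL error using refined information and mode interaction selection, arXiv:2410.11964, 2024.

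[9] J.H. Friedman, Multivariate adaptive regression splines, Ann. Statist. 19 (1991) 1–67.

[10] J. Gaitonde, A. Moitra, E. Mossel, Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics, arXiv:2409.05284, 2024.

[11] L. Hamilton, F. Koehler, A. Moitra, Information theoretic properties of Markov random fields, and their algorithmic applications, in: Advances in Neural Information Processing Systems, 2017.

[12] E. Janofsky, Exponential series approaches for nonparametric graphical models, arXiv:1506.03537, 2015.

[13] J. Kiefer, On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm, Pacific J. Math. 11 (1961) 649–660.

[14] A. Klivans, R. Meka, Learning graphical models using multiplicative weights, in: Proc. IEEE Symposium on Foundations of Computer Science, 2017.

[15] K.-Y. Liang, J. Qin, Regression analysis under non-standard situations: a pairwise pseudolikelihood approach, J. R. Stat. Soc. Ser. B 62 (2000) 773–786.

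[16] A.M.H. Meeuwissen, T. Bedford, Minimally informative distributions with given rank correlation for use in uncertainty analysis, J. Stat. Comput. Simul. 57 (1997) 143–174.

[17] C.X. Ren, S. Misra, M. Vuffray, A.Y. Lokhov, Learning continuous exponential families beyond Gaussian, arXiv:2102.09198, 2021.

[18] T. Sei, K. Yano, Minimum information dependence modeling, arXiv:2206.06792, 2022.

[19] A. Shah, D. Shah, G.W. Wornell, On learning continuous pairwise Markov random fields, in: Proc. International Conference on Artificial Intelligence and Statistics, 2021.

[20] D. Smedira, A. Jayakumar, S. Misra, M. Vuffray, A.Y. Lokhov, Finite sample bounds for learning with score matching, arXiv:2605.14168, 2026.

[21] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[22] X. Wu, Exponential series estimator of multivariate densities, J. Econometrics 156 (2010) 354–366.
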